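# The image dimension needed to reproduce the approximate solution sets of set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how many image dimensions a set optimization problem on a compact convex domain in $\mathbb R^m$ needs if its approximate solution sets are to be preserved on every feasible set. For finitely many tolerances, every continuous compact-valued objective mapping can be replaced by one with convex values in $\mathbb R^2$. As soon as the tolerances have an accumulation point, the optimal dimension for Lipschitz objective mappings is $m+1$. If all tolerances are to be preserved and the new values must be convex, it is $2m+2$. We also obtain the corresponding dimensions for Hölder mappings. Among cone-convex Lipschitz problems, with all tolerances preserved, the optimal dimension is $m+1$ under a semiconcavity condition and is either $2m+1$ or $2m+2$ without it.

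**Keywords** Set optimization problem · Approximate solution · Image dimension · Nonlinear scalarization · Metric entropy

**Mathematical Subject Classifications** 49J53 · 90C29 · 90C31

## 1 Introduction

Stability theory for set optimization describes how solution sets respond to changes in the data. Gutiérrez et al. (2016) and Karuna and Lalitha (2019) studied the convergence of exact solutions. Han et al. (2020) considered the approximate solution sets $E_l(\varepsilon,A)$ and $W_l(\varepsilon,A)$ of a compact-valued mapping between Euclidean spaces. They proved Painlevé–Kuratowski convergence results when both the tolerance $\varepsilon$ and the feasible set $A$ run through convergent sequences. Peng et al. (2024) treated general ordering sets, and Han (2026) studied approximate weak solutions in normed spaces.

These stability statements concern the family of solution sets indexed by the tolerance and the feasible set. The theorems of Han et al. (2020) allow an image space of any finite dimension, while all their examples have values in the plane. One may therefore ask whether a larger image space produces any new families of solution sets and, if it does, how many dimensions suffice.

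Earlier work on changing the image space has a different goal. Jahn (2015) replaced set problems by vector problems in a function space. Eichfelder et al. (2022) approximated set problems by multiobjective problems and identified classes for which the scheme is exact. Gal and Leberling (1977) and Brockhoff and Zitzler (2009) studied the removal of criteria from a multiobjective problem. Representations of a single relation by real functions were studied by Scott and Suppes (1958) and Evren and Ok (2011). We have not found in the literature a bound on the image dimension of a set problem in terms of the number of decision variables.

Our first aim is to find the optimal bound. It depends on the set $T$ of tolerances to be preserved. If $T$ has no accumulation point, the plane suffices for every continuous problem. If $T$ contains a convergent sequence of distinct numbers, the optimal dimension for Lipschitz problems in $m$ variables is $m+1$. If $T$ contains an interval and the new values must be convex, it is $2m+2$. The original image space may be any normed space.

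Our second aim is to carry out the reduction within the class of cone-convex Lipschitz problems, keeping all tolerances. The optimal dimension remains $m+1$ when the linear scalarizations are uniformly semiconcave. Without this condition it nearly doubles: $2m+2$ dimensions suffice and $2m$ do not. We do not decide whether $2m+1$ suffice in this last case.

Section 2 relates the image dimension to parametrized families of real functions. Section 3 treats general problems, and Sect. 4 treats convex ones.

## 2 Preliminaries

We fix a compact convex set $D\subseteq\mathbb R^m$ with nonempty interior. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm on $D$, and $H$ for the Hausdorff distance. An *ordering cone* is a closed, convex and pointed cone with nonempty interior in a nonzero real normed space.

A *problem in $Y$* consists of an ordering cone $C\subseteq Y$, a direction $e\in\operatorname{int}C$, and a Hausdorff continuous mapping $F:D\to2^Y$ with nonempty compact values. We denote it by $F$. For $0<\alpha\le1$, it is *$\alpha$-Hölder* if $H(F(x),F(y))\le L|x-y|^\alpha$ for some $L$, and *Lipschitz* if this holds with $\alpha=1$. The cone and direction of a second problem $G$ are denoted by $K$ and $v$.

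For $\varepsilon\ge0$ and nonempty $U,V\subseteq Y$, put
$$U\le^l_\varepsilon V\iff V\subseteq U+C+\varepsilon e,\qquad U\ll^l_\varepsilon V\iff V\subseteq U+\operatorname{int}C+\varepsilon e.$$
A *feasible set* is a nonempty compact set $A\subseteq D$.

**Definition 2.1** (Han et al. 2020) The set $E_l^F(\varepsilon,A)$ consists of those $x\in A$ for which $y\in A$ and $F(y)\le^l_\varepsilon F(x)$ imply $F(x)\le^l_\varepsilon F(y)$. The set $W_l^F(\varepsilon,A)$ is defined in the same way with $\ll^l_\varepsilon$.

**Definition 2.2** Let $T\subseteq\mathbb R_+=[0,\infty)$. Two problems $F$ and $G$ are *$T$-equivalent* if
$$E_l^F(\varepsilon,A)=E_l^G(\varepsilon,A)\quad\text{and}\quad W_l^F(\varepsilon,A)=W_l^G(\varepsilon,A)$$
for all $\varepsilon\in T$ and all feasible sets $A$. They are *equivalent* if this holds with $T=\mathbb R_+$.

**Definition 2.3** For $x_1,x_2\in D$ and $t,\lambda\in[0,1]$, consider the inclusion
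$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(tx_1+(1-t)x_2)+C.$$
The problem is *convex* if this always holds with $\lambda=t$. Following Han and Huang (2018), it is *naturally quasi convex* if for all $x_1,x_2,t$ it holds with some $\lambda$. It is *strictly naturally quasi convex* if, for all $x_1\ne x_2$ and $t\in(0,1)$, it holds with some $\lambda$ and with $\operatorname{int}C$ in place of $C$.

The *gain* of $F$ is
$$\psi_F(x,y)=\max\{t\in\mathbb R:F(x)\subseteq F(y)+C+te\}.$$
Up to sign, this is the scalarizing function of Hernández and Rodríguez-Marín (2007). The properties in the next lemma are standard (see also Han 2026).

**Lemma 2.1** *The gain $\psi=\psi_F$ is well defined and has the following properties.*

(i) *$\psi(x,x)=0$ and $\psi(x,z)\ge\psi(x,y)+\psi(y,z)$.*

(ii) *There is a constant $c$ such that*
$$|\psi(x,y)-\psi(x',y')|\le cH(F(x),F(x'))+cH(F(y),F(y')).$$

(iii) *$F(y)\le^l_\varepsilon F(x)$ if and only if $\psi(x,y)\ge\varepsilon$, and $F(y)\ll^l_\varepsilon F(x)$ if and only if $\psi(x,y)>\varepsilon$.*

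*Proof* The set of admissible $t$ is nonempty because $e\in\operatorname{int}C$, and closed because $F(y)+C$ is closed. Choose $\xi$ in the dual cone $C^*$ with $\xi(e)=1$. Every admissible $t$ is at most $\min\xi(F(x))-\min\xi(F(y))$. Hence the maximum exists and $\psi(x,x)=0$. Composing two inclusions gives the inequality in (i).

If $C$ contains the closed ball of radius $r$ about $e$, then $\psi(x,y)\ge-H(F(x),F(y))/r$. Together with (i), this gives (ii).

The first part of (iii) is immediate. For the second, a compact subset of the open set $F(y)+\operatorname{int}C+\varepsilon e$ stays in that set after a small translation along $-e$. Conversely, $C+\delta e\subseteq\operatorname{int}C$ for $\delta>0$. □

**Remark 2.1** By (iii), $F$ and $G$ are $T$-equivalent whenever $\psi_F-\varepsilon$ and $\psi_G-\varepsilon$ have the same sign ($-$, $0$ or $+$) everywhere for each $\varepsilon\in T$. Since $\psi_F(x,y)+\psi_F(y,x)\le0$, we also have
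$$W_l^F(\varepsilon,A)=\{x\in A:\psi_F(x,y)\le\varepsilon\ \text{for all }y\in A\}.\tag{1}$$
Taking $A=\{x,y\}$ shows that $T$-equivalence implies
$$\psi_F(x,y)>\varepsilon\iff\psi_G(x,y)>\varepsilon\qquad(\varepsilon\in T).\tag{2}$$

**Lemma 2.2** *Let $S\subseteq\mathbb R^k$ be nonempty and compact, and let $f_s$, $s\in S$, be continuous functions on $D$. Put*
$$\psi(x,y)=\inf_{s\in S}\,[f_s(x)-f_s(y)].$$
*Let $K\subseteq\mathbb R^{k+1}$ be any ordering cone, let $v\in\operatorname{int}K$, and let $L>0$.*

(i) *If $\|f_s-f_{s'}\|\le L|s-s'|$ for all $s,s'$, there is a problem $G$ with cone $K$, direction $v$ and gain $\psi$. It is convex if $S$ is convex and $f_s(x)$ is convex in $(s,x)$.*

(ii) *If $\|f_s-f_{s'}\|\le L|s-s'|^2$ for all $s,s'$, there is such a problem with convex values and with the following property. Whenever $\lambda\in[0,1]$, $\tau\ge0$ and*
$$f_s(x)+\tau\le\lambda f_s(x_1)+(1-\lambda)f_s(x_2)\quad\text{for all }s\in S,\tag{3}$$
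*we have $\lambda G(x_1)+(1-\lambda)G(x_2)\subseteq G(x)+K+\tau v$.*

*In both cases $H(G(x),G(y))\le c\sup_s|f_s(x)-f_s(y)|$ for some constant $c$.*

*Proof* (i) Choose a linear functional $w$ that is positive on $K\setminus\{0\}$ and equals $1$ at $v$. Complete it to linear coordinates $(s,w)\in\mathbb R^k\times\mathbb R$ in which $v=(0,1)$. After rescaling the first $k$ coordinates, we have
$$K\subseteq\{(s,w):w\ge L|s|\}.\tag{4}$$
The function $(s,x)\mapsto f_s(x)$ is continuous on $S\times D$. Let $M$ be its maximum and define
$$G(x)=\{(s,w):s\in S,\ f_s(x)\le w\le M\}.\tag{5}$$
Compactness, continuity, the Hausdorff estimate and the convexity assertion follow directly from (5).

If $t\le\psi(x,y)$, then $G(x)\subseteq G(y)+\mathbb R_+v+tv$. Conversely, suppose that $G(x)\subseteq G(y)+K+tv$, and let $s\in S$. By (4), there is $s'\in S$ with
$$f_s(x)-t\ge f_{s'}(y)+L|s-s'|\ge f_s(y).$$
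Thus $t\le\psi(x,y)$, and so $\psi_G=\psi$.

(ii) For $z\in\operatorname{conv}S$, put
$$h_z(x)=\max_{s\in S}\,[f_s(x)+2L\langle z,s\rangle-L|s|^2].$$
Then $h_z(x)-h_z(y)\ge\psi(x,y)$. The expression in brackets equals $f_s(x)-L|z-s|^2+L|z|^2$. By the hypothesis, $h_z=f_z+L|z|^2$ for $z\in S$. Hence the family $\{h_z\}$ defines the same $\psi$.

This family is Lipschitz in $z$, and $|h_z(x)-h_z(y)|\le\sup_s|f_s(x)-f_s(y)|$. Apply (i) to it. The values (5) are convex because $h_z(x)$ is convex in $z$. Finally, (3) implies
$$h_{\lambda z_1+(1-\lambda)z_2}(x)+\tau\le\lambda h_{z_1}(x_1)+(1-\lambda)h_{z_2}(x_2),$$
which gives the required inclusion. □

The next lemma goes in the opposite direction. Our use of it is modelled on the fooling set method of communication complexity (Kushilevitz and Nisan 1997).

**Lemma 2.3** *Let $G$ be a problem in $\mathbb R^{k+1}$, $k\ge0$.*

(i) *There is a function $h:\mathbb R^k\times D\to\mathbb R$ such that*
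$$\psi_G(x,y)=\min_{s\in\mathbb R^k}\,[h(s,x)-h(s,y)],$$
*and the minimum is attained in a bounded set independent of $x$ and $y$. If $G$ is convex, then $h$ is convex.*

(ii) *With $p=1$, there are a bounded mapping $z:D\times D\to\mathbb R^k$ and a constant $L>0$ such that*
$$\psi_G(x,y')+\psi_G(x',y)-\psi_G(x,y)-\psi_G(x',y')\le L|z(x,y)-z(x',y')|^p.\tag{6}$$
*If all the sets $G(x)+K$ are convex, the same assertion holds with $p=2$.*

*Proof* (i) Use coordinates $(s,w)$ as in the preceding proof. The cone $K$ is the epigraph of a finite sublinear function $\varphi$ on $\mathbb R^k$. Hence $G(x)+K$ is the epigraph of
$$h(s,x)=\min_{(s',w')\in G(x)}\,[w'+\varphi(s-s')].$$
This function is Lipschitz in $s$ with a constant $L_0$ independent of $x$. It is jointly convex if $G$ is convex.

The inclusion defining the gain can be tested either on $G(x)+K$ or on $G(x)$. Therefore
$$\psi_G(x,y)=\inf_s\,[h(s,x)-h(s,y)]=\min_{(s,w)\in G(x)}[w-h(s,y)].$$
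Since $w\ge h(s,x)$ on $G(x)$, the $s$-component of a minimizer in the last expression also attains the infimum. Denote it by $s(x,y)$. It is bounded because $G(D)$ is bounded.

(ii) Write $s=s(x,y)$ and $s'=s(x',y')$. Use $s$ to estimate $\psi_G(x,y')$ and $s'$ to estimate $\psi_G(x',y)$. The left-hand side of (6) is then at most
$$[h(s,y)-h(s',y)]+[h(s',y')-h(s,y')].\tag{7}$$
This is at most $2L_0|s-s'|$, so $z=s$ works for $p=1$.

If $h$ is convex in $s$, choose a subgradient $q(x,y)$ of $h(\cdot,y)$ at $s(x,y)$. Its norm is at most $L_0$. With $q=q(x,y)$ and $q'=q(x',y')$, expression (7) is at most
$$\langle q-q',s-s'\rangle\le\tfrac14|(s+q)-(s'+q')|^2.$$
So $z=s+q$ works for $p=2$. □

Define
$$\kappa(1)=m,\qquad \kappa(\gamma)=\lfloor\gamma m\rfloor+1\quad(\gamma>1).$$
The following lemma is of a classical type. Its borderline case uses the density argument familiar from Sard's theorem (compare Bates 1993).

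**Lemma 2.4** *Let $Q\subseteq\mathbb R^m$ be compact with nonempty interior, and let $\gamma\ge1$. There are a bounded set $S\subseteq\mathbb R^k$ and a surjection $\pi:S\to Q$ with*
$$|\pi(s)-\pi(s')|\le L|s-s'|^\gamma\tag{8}$$
*for some $L$ if and only if $k\ge\kappa(\gamma)$. In that case $S$ can be chosen compact.*

*Proof* Sufficiency is clear for $\gamma=1$. Let $\gamma>1$ and $k>\gamma m$. We may assume that $Q\subseteq[0,1]^m$. For a large integer $n$, the number $q=\lceil(2n)^\gamma\rceil$ satisfies $q^m\le n^k$. Choose a surjection $\sigma$ from $\{0,\dots,n-1\}^k$ onto $\{0,\dots,q-1\}^m$, and put
$$\pi\Big(\sum_{j\ge1}2a_j(2n)^{-j}\Big)=\sum_{j\ge1}\sigma(a_j)q^{-j},\qquad a_j\in\{0,\dots,n-1\}^k.$$
If two digit sequences first differ at place $j$, the arguments are at least $(2n)^{-j}$ apart and the images are at most $\sqrt m\,q^{1-j}$ apart. Thus $\pi$ is well defined, satisfies (8), and maps a compact set onto $[0,1]^m$. Take $S=\pi^{-1}(Q)$.

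For necessity, extend $\pi$ to the closure of $S$, so that $S$ is compact. By (8), the part of $S$ in a cube of side $r$ has an image of measure $O(r^{\gamma m})$. Since $O(r^{-k})$ such cubes cover $S$, we obtain $k\ge\gamma m$.

It remains to exclude $k=\gamma m$ when $\gamma>1$. In this case the same estimate shows that $\pi$ maps Lebesgue null sets to null sets. Fix an integer $N\ge1$ and a density point $s$ of $S$. For all small $r$, every point of the ball $B(s,r)$ is within $r/N$ of $S$. Any $s'\in S\cap B(s,r)$ can therefore be joined to $s$ by $N$ steps in $S$, each of length at most $3r/N$. Hence
$$|\pi(s')-\pi(s)|\le 3^\gamma LN^{1-\gamma}r^\gamma.$$
So $\pi(S\cap B(s,r))$ has measure at most $cN^{(1-\gamma)m}r^k$, with $c$ independent of $N$.

By Vitali's theorem, countably many disjoint balls of this kind, with radii at most $1$, cover almost all of $S$. It follows that $Q$ has measure $O(N^{(1-\gamma)m})$. Letting $N\to\infty$ gives a contradiction. □

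**Lemma 2.5** (Bronshtein 1976) *Let $B\subseteq\mathbb R^N$ be a compact box and let $n>0$. There is $c>0$ such that, for $0<\delta\le1$, the convex $n$-Lipschitz functions $h:B\to[-n,n]$ can be covered by at most $\exp(c\delta^{-N/2})$ balls of radius $\delta$ in the supremum norm.*

## 3 The optimal image dimension

This section gives two reductions and then shows that they are optimal. In both, the cone and direction of the new problem may be prescribed arbitrarily.

**Theorem 3.1** *Assume that $T\subseteq\mathbb R_+$ has no accumulation point in $\mathbb R_+$. Then every problem $F$ is $T$-equivalent to a problem $G$ with convex values in $\mathbb R^2$. If $F$ is $\alpha$-Hölder, so is $G$.*

*Proof* Write $\psi=\psi_F$ and $M_0=\max|\psi|$. Let $T_0$ consist of $0$, the elements of $T\cap[0,M_0]$, and the least element of $T$ above $M_0$ if there is one. This set is finite. By Remark 2.1, it suffices to preserve the sign of $\psi-\varepsilon$ for each $\varepsilon\in T_0$.

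*Step 1.* We construct functions that round nearby numbers to the elements of $T_0$.

Let $\Sigma$ be the set of finite sums of elements of $T_0$, with repetitions allowed, and let $\Sigma'=T_0-\Sigma$. Both sets contain $T_0$ and meet bounded intervals in finite sets. For $\varepsilon\in T_0$, we have
$$\Sigma+\varepsilon\subseteq\Sigma,\qquad\Sigma'-\varepsilon\subseteq\Sigma'.\tag{9}$$
Put $M=1+\max\{M_0,\max T_0\}$. Choose $\delta_j\downarrow0$ with $\delta_1<1/2$ so small that distinct points of $(\Sigma\cup\Sigma')\cap[-M-1,M+1]$ are more than $4\delta_1$ apart. Define
$$\beta_j(r)=\max\{0,\delta_j-|r-\delta_j|\},$$
$$\theta_j(t)=t+\max_{\sigma\in\Sigma}\beta_j(\sigma-t)-\max_{\sigma\in\Sigma'}\beta_j(t-\sigma).$$
On $[-M,M]$, the supports of the tent functions in this formula have disjoint interiors. Hence $\theta_j$ is continuous and piecewise linear there, with slopes $0$, $1$ or $2$, and $|\theta_j(t)-t|\le\delta_j$. For $\varepsilon\in T_0$, the definition and (9) give
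$$\theta_j(t)=\varepsilon\ \text{ if }|t-\varepsilon|\le\delta_j,\qquad\theta_j(t+\varepsilon)\ge\theta_j(t)+\varepsilon\ \text{ for all }t.\tag{10}$$

*Step 2.* We approximate $\psi$ without crossing any tolerance in $T_0$.

By uniform continuity, there is a finite set $N_j\subseteq D$ such that each $x\in D$ has some $a\in N_j$ with $\|\psi(a,\cdot)-\psi(x,\cdot)\|\le\delta_j$. Put
$$\psi_j(x,y)=\min_{a\in N_j}\,[\theta_j(\psi(a,y))-\theta_j(\psi(a,x))].$$
Let $\varepsilon\in T_0$. Since $\psi(a,y)\ge\psi(a,x)+\psi(x,y)$, we have $\psi_j\ge\psi-2\delta_j$. By monotonicity and (10), we also have $\psi_j\ge\varepsilon$ wherever $\psi\ge\varepsilon$.

For the point $a$ associated with $x$, we have $\theta_j(\psi(a,x))=0$. Therefore
$$\psi_j(x,y)\le\theta_j(\psi(x,y)+\delta_j).$$
Thus $\psi_j\le\psi+2\delta_j$, and $\psi_j\le\varepsilon$ wherever $\psi\le\varepsilon$.

Now let $\eta_j>0$ be any weights with sum $1$, and fix $(x,y)$. If $\psi=\varepsilon$ at this pair, all $\psi_j$ equal $\varepsilon$. If $\psi>\varepsilon$, all $\psi_j$ are at least $\varepsilon$, and those with large $j$ exceed $\varepsilon$. The case $\psi<\varepsilon$ is symmetric. Hence $\sum_j\eta_j\psi_j-\varepsilon$ has the same sign as $\psi-\varepsilon$.

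*Step 3.* We choose the weights so that this sum is the gain of a planar problem.

Write $N_j=\{a_{j,0},\dots,a_{j,n_j-1}\}$. Put
$$c_j=\prod_{i\le j}(2n_i)^{-1},\qquad\eta_j=c_j^2\Big/\sum_ic_i^2.$$
Let $S\subseteq\mathbb R$ be the compact set of all sums $s=\sum_j2i_jc_j$ with integers $0\le i_j<n_j$. Since $\sum_{i>j}(2n_i-1)c_i=c_j$, two digit sequences that first differ at place $j$ give points at least $c_j$ apart. We may therefore define
$$f_s(x)=-\sum_j\eta_j\,\theta_j(\psi(a_{j,i_j},x)).$$
If the digits of $s$ and $s'$ first differ at place $j$, then $c_{i+1}\le c_i/2$ gives
$$\|f_s-f_{s'}\|\le2M\sum_{i\ge j}\eta_i\le Lc_j^2\le L|s-s'|^2$$
with a constant $L$. The digits can be chosen independently, so
$$\min_{s\in S}\,[f_s(x)-f_s(y)]=\sum_j\eta_j\psi_j(x,y).$$
Lemma 2.2(ii) now provides $G$. The Hölder assertion follows from Lemma 2.1(ii), because each $\theta_j$ is $2$-Lipschitz on $[-M,M]$. □

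**Theorem 3.2** *Let $F$ be an $\alpha$-Hölder problem in any normed space.*

(i) *$F$ is equivalent to an $\alpha$-Hölder problem in $\mathbb R^{\kappa(1/\alpha)+1}$.*

(ii) *$F$ is equivalent to an $\alpha$-Hölder problem $G$ with convex values in $\mathbb R^{\kappa(2/\alpha)+1}$. Moreover, $G$ inherits from $F$ each of the three properties in Definition 2.3.*

*For Lipschitz problems, these spaces are $\mathbb R^{m+1}$ and $\mathbb R^{2m+2}$.*

*Proof* As in the Kuratowski embedding of a metric space, put $f_a=-\psi_F(a,\cdot)$ for $a\in D$. Lemma 2.1(i) gives $f_a(x)-f_a(y)\ge\psi_F(x,y)$, with equality for $a=x$. Thus
$$\psi_F(x,y)=\min_{a\in D}\,[f_a(x)-f_a(y)].\tag{11}$$
By Lemma 2.1(ii), $f_a(x)$ is $\alpha$-Hölder in $(a,x)$.

For $p\in\{1,2\}$, apply Lemma 2.4 with $Q=D$, $\gamma=p/\alpha$ and $k=\kappa(\gamma)$. We obtain
$$\|f_{\pi(s)}-f_{\pi(s')}\|\le L|s-s'|^p.$$
Lemma 2.2 gives an $\alpha$-Hölder problem with gain $\psi_F$, which has convex values when $p=2$.

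For the last assertion of (ii), suppose that
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(x)+C+\tau e.$$
Since $F(a)\subseteq\lambda F(a)+(1-\lambda)F(a)$, we get
$$\psi_F(a,x)\ge\lambda\psi_F(a,x_1)+(1-\lambda)\psi_F(a,x_2)+\tau.$$
This is (3), so the same inclusion holds for $G$. Taking $\tau=0$ settles the first two properties. In the strict case, compactness allows us to take $\tau>0$. □

Let $d_\alpha(T)$ be the least $d$ such that every $\alpha$-Hölder problem is $T$-equivalent to a problem in $\mathbb R^d$. Define $d^c_\alpha(T)$ in the same way, requiring the new problem to have convex values. In these definitions the new problem need only be continuous, and its cone and direction may be chosen freely.

**Theorem 3.3** *Let $T\subseteq\mathbb R_+$ be nonempty and let $0<\alpha\le1$.*

(i) *If $T$ has no accumulation point in $\mathbb R_+$, then $d_\alpha(T)=d_\alpha^c(T)=2$.*

(ii) *If $T$ has an accumulation point in $\mathbb R_+$, then*
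$$\frac m\alpha+1\le d_\alpha(T)\le\kappa(1/\alpha)+1,\qquad\frac{2m}\alpha+1\le d^c_\alpha(T)\le\kappa(2/\alpha)+1.$$
*In particular, $d_1(T)=m+1$.*

(iii) *If $T$ contains a nondegenerate interval, then both upper bounds in* (ii) *are equalities. In particular, $d_1^c(T)=2m+2$.*

*Proof* The upper bounds are Theorems 3.1 and 3.2.

For the lower bounds, fix a closed cube $P\subseteq\operatorname{int}D$. Choose a closed cube $Q$ and a vector $b$ such that $Q$ and $Q'=Q+b$ lie in $P$ and $\operatorname{diam}Q<|b|/2$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth, equal to $1$ on $Q$ and equal to $0$ on $Q'$.

Given a Lipschitz function $\tau$ on $D$, put
$$f_a(x)=\chi(x)\big(|x-a|^\alpha+\tau(x)\big)-(1-\chi(x))|x-b-a|^\alpha,\qquad a\in Q.$$
This is $\alpha$-Hölder in $(a,x)$. By Lemmas 2.4 and 2.2, the family defines the gain of an $\alpha$-Hölder problem $F$ in a finite-dimensional space. Since $|x-a|^\alpha+|x'-a|^\alpha\ge|x-x'|^\alpha$, with equality for $a=x$, we have
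$$\psi_F(x,x'+b)=\tau(x)+|x-x'|^\alpha\qquad(x,x'\in Q).\tag{12}$$

Suppose that $G$ is a $T$-equivalent problem in $\mathbb R^{k+1}$. Take $p=1$ when estimating $d_\alpha(T)$, and $p=2$ when estimating $d^c_\alpha(T)$. Write
$$\Delta(x,x')=\psi_G(x,x'+b)+\psi_G(x',x+b)-\psi_G(x,x+b)-\psi_G(x',x'+b).$$
By Lemma 2.3(ii), the bounded mapping $\zeta(x)=z(x,x+b)\in\mathbb R^k$ satisfies
$$\Delta(x,x')\le L|\zeta(x)-\zeta(x')|^p.\tag{13}$$
We now choose $\tau$ according to $T$.

(i) Take $\tau\equiv t$ with $t\in T$. By (2) and (12), $\Delta(x,x')>0$ for $x\ne x'$. Hence $k\ge1$.

(ii) Let $t_0$ be an accumulation point of $T$. Choose disjoint balls $B(c_n,2r_n)\subseteq Q$ with $r_n<1/2$ and $r_n\to0$. Choose $t_n<t_n'$ in $T\cap[t_0-r_n^n,t_0+r_n^n]$. The function
$$\tau(x)=t_0+\sum_{n\ge1}(t_n-t_0)\min\{1,\max\{0,2-|x-c_n|/r_n\}\}$$
is Lipschitz, since the summands are $1$-Lipschitz and have disjoint supports. It equals $t_n$ on $B(c_n,r_n)$.

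Put $\delta_n=t_n'-t_n\le2r_n^n$. A maximal subset of $B(c_n,r_n)$ with mutual distances greater than $\delta_n^{1/\alpha}$ has at least $r_n^m\delta_n^{-m/\alpha}$ points. For distinct points $x,x'$ of this subset, (2) and (12) give
$$\psi_G(x,x+b)\le t_n,\qquad\psi_G(x,x'+b)>t_n'.$$
Hence $\Delta(x,x')>2\delta_n$. By (13), the images of these points under $\zeta$ are $(2\delta_n/L)^{1/p}$-separated in a fixed bounded subset of $\mathbb R^k$. Thus
$$r_n^m\delta_n^{-m/\alpha}\le c\,\delta_n^{-k/p}$$
with $c$ independent of $n$. If $\mu=m/\alpha-k/p$ were positive, we would have $r_n^m\le c(2r_n^n)^\mu$, which fails for large $n$. Therefore $k\ge pm/\alpha$.

(iii) Let $[t,t']\subseteq T$ with $t<t'$, and take $\tau\equiv t$. Choose a cube $Q_0\subseteq Q$ with $(\operatorname{diam}Q_0)^\alpha\le t'-t$. For distinct $x,x'\in Q_0$, (2) and (12) give
$$\psi_G(x,x+b)\le t,\qquad\psi_G(x,x'+b)\ge t+|x-x'|^\alpha.$$
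Hence $2|x-x'|^\alpha\le L|\zeta(x)-\zeta(x')|^p$. So $\zeta$ is injective on $Q_0$, and its inverse satisfies (8) with $\gamma=p/\alpha$. Lemma 2.4 yields $k\ge\kappa(p/\alpha)$. □

The cost of convex values can already be seen with one decision variable.

**Example 3.1** Let $D=[0,3]$, $Y=\mathbb R^2$, $C=\{(s,w):w\ge|s|\}$ and $e=(0,1)$. Put $\chi(x)=\min\{1,\max\{0,2-x\}\}$ and
$$F(x)=\big\{\big(s,\ \chi(x)|x-s|-(1-\chi(x))|x-2-s|\big):0\le s\le1\big\}.$$
This is a Lipschitz problem whose values are polygonal arcs. As in Lemma 2.2(i), we find $\psi_F(x,x'+2)=|x-x'|$ for $x,x'\in[0,1]$. By Theorem 3.2, $F$ is equivalent to a problem with convex values in $\mathbb R^4$. By the proof of Theorem 3.3(iii), there is no such problem in $\mathbb R^3$, whatever the cone.

**Remark 3.1** Letting $\alpha\to0$ in Theorem 3.3(ii) shows that no single finite dimension serves all continuous problems once $T$ has an accumulation point. This holds even for $m=1$.

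**Remark 3.2** A multiobjective problem $F(x)=\{f(x)\}$ with $C=\mathbb R^n_+$ has gain $\min_i[f_i(x)-f_i(y)]/e_i$. Lemma 2.2(ii), with a finite set $S\subseteq\mathbb R$, makes it equivalent to a set problem in the plane, however large $n$ is. Thus the lower bounds above $2$ cannot be obtained from multiobjective problems.

## 4 Convex problems

We now require both the given problem and its replacement to be convex. For a convex problem $F$, put
$$\sigma_\xi(x)=\min\xi(F(x))\qquad(\xi\in C^*,\ \xi(e)=1).$$
These functions are convex. Since $F(y)+C$ is closed and convex, separation gives
$$\psi_F(x,y)=\inf_\xi\,[\sigma_\xi(x)-\sigma_\xi(y)].\tag{14}$$

**Definition 4.1** A convex problem has *uniformly semiconcave scalarizations* if there is $L$ such that $L|x|^2-\sigma_\xi(x)$ is convex on $D$ for every such $\xi$.

This holds, for instance, for a convex problem $F(x)=f(x)+B$ in which $B$ is a fixed compact convex set and $f$ has a Lipschitz derivative.

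We keep $P$, $Q$, $Q'$, $b$ and $\chi$ from the proof of Theorem 3.3. Note that $\langle b,y-x\rangle\ge|b|^2/2$ on $Q\times Q'$. The following lemma lets us prove lower bounds using convex feasible sets only.

**Lemma 4.1** *Let the functions $f_a$, $a\in Q$, be $L$-Lipschitz on $D$, and let $R|b|^2/2>L\operatorname{diam}D$. Assume that a problem $F$ has gain*
$$\psi_F(x,y)=\min_{a\in Q}\,[f_a(x)-f_a(y)]+R\langle b,y-x\rangle.\tag{15}$$
*If a problem $G$ satisfies $W_l^G(\varepsilon,A)=W_l^F(\varepsilon,A)$ for all $\varepsilon>0$ and all segments $A\subseteq D$, then $\psi_G=\psi_F$ on $Q\times Q'$.*

*Proof* Let $x\in Q$, $y\in Q'$ and $x_t=x+t(y-x)$. By the choice of $R$, the function $t\mapsto\psi_F(x,x_t)$ is strictly increasing on $[0,1]$. By (1), for either problem,
$$\max_{y'\in A}\psi(x,y')=\inf\{\varepsilon>0:x\in W_l(\varepsilon,A)\}\qquad(x\in A).$$
Taking $A=[x,x_t]$ gives
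$$\max_{0\le r\le t}\psi_G(x,x_r)=\psi_F(x,x_t)\qquad(0\le t\le1).$$
The right-hand side is strictly increasing, so the maximum for $t=1$ can be attained only at $r=1$. □

**Theorem 4.1** *Every convex Lipschitz problem with uniformly semiconcave scalarizations is equivalent to a convex Lipschitz problem in $\mathbb R^{m+1}$. Some such problem is not equivalent to any convex problem in $\mathbb R^d$ with $d\le m$.*

*Proof* For $s\in D$, put $f_s(x)=L|s|^2-\psi_F(s,x)$. By (14),
$$f_s(x)=\sup_\xi\,[\sigma_\xi(x)+L|s|^2-\sigma_\xi(s)].$$
Hence $f_s(x)$ is convex in $(s,x)$. It is Lipschitz by Lemma 2.1(ii). The first assertion follows from (11) and Lemma 2.2(i).

For the second, choose $M$ so large that
$$f_a(x)=\chi(x)|x-a|^2-(1-\chi(x))|x-b-a|^2+M(|x|^2+|a|^2)$$
is convex on $Q\times D$. Choose $R$ as in Lemma 4.1, and apply Lemma 2.2(i) to the functions $f_a-R\langle b,\cdot\rangle$. This gives a convex Lipschitz problem $F$ with gain (15).

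By (5), each scalarization of $F$ has the form
$$\sigma_\xi(x)=\min_{a\in Q}\,[f_a(x)-R\langle b,x\rangle+\langle q,a\rangle]$$
for some $q\in\mathbb R^m$. The Hessians of the $f_a$ are uniformly bounded, so the scalarizations are uniformly semiconcave.

For $x,x'\in Q$, the minimum defining $\psi_F(x,x'+b)$ is attained at $a=(x+x')/2$. Thus $\psi_F(x,x'+b)$ is the sum of $\frac12|x-x'|^2$, a function of $x$ and a function of $x'$.

Let $G$ be an equivalent convex problem in $\mathbb R^{k+1}$. Lemma 4.1 gives $\Delta(x,x')=|x-x'|^2$. The sets $G(x)+K$ are convex, so (13) holds with $p=2$. Hence $\zeta$ has a Lipschitz inverse, and Lemma 2.4 gives $k\ge m$. □

Without semiconcavity, the gain can oscillate much faster in its first variable. We exploit this by comparing metric entropies, in the manner of the work of Vitushkin and Kolmogorov on superpositions (see Kolmogorov and Tikhomirov 1959).

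**Theorem 4.2** *Every convex Lipschitz problem is equivalent to a convex Lipschitz problem in $\mathbb R^{2m+2}$. Some convex Lipschitz problem in $\mathbb R^{2m+2}$ is not equivalent to any convex problem in $\mathbb R^d$ with $d\le2m$.*

*Proof* The first assertion is contained in Theorem 3.2(ii). We prove the second in three steps.

*Step 1.* We construct a large family of convex problems.

Call $u:Q\times\mathbb R^m\to[-1,1]$ *admissible* if it is $1$-Lipschitz in each variable and $y\mapsto|y|^2+u(a,y)$ is convex for every $a$. The cubes $Q$ and $Q'$ are strictly separated, so there is an affine function $\ell$ with
$$\ell(x)\le-1-|x|^2\ \text{ on }Q,\qquad\ell(y)\ge1+\operatorname{diam}D\ \text{ on }Q'.$$
For admissible $u$, put
$$f_a(x)=\max\{|x-a|,\ |x|^2+u(a,x)+\ell(x)\},\qquad a\in Q.$$
These functions are convex and satisfy $\|f_a-f_{a'}\|\le|a-a'|$. They have a common Lipschitz constant on $D$ that does not depend on $u$. Fix $R$ as in Lemma 4.1.

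Lemma 2.4 with $\gamma=2$ and Lemma 2.2(ii) give a convex Lipschitz problem $F_u$ in $\mathbb R^{2m+2}$ with gain (15). The maximum defining $f_a$ equals its first term on $Q$ and its second term on $Q'$. Also,
$$\min_{a\in Q}\,[|x-a|-u(a,y)]=-u(x,y)\qquad(x\in Q).$$
Consequently,
$$\psi_{F_u}=\psi_0-u\ \text{ on }Q\times Q',\qquad\psi_0(x,y)=R\langle b,y-x\rangle-|y|^2-\ell(y).\tag{16}$$

*Step 2.* We count the gains available in dimension at most $2m$.

For $n\ge1$, let $\Psi_n$ be the set of functions on $Q\times Q'$ of the form
$$(x,y)\mapsto\min_{s\in[-n,n]^{2m-1}}[h(s,x)-h(s,y)],$$
where $h:[-n,n]^{2m-1}\times P\to[-n,n]$ is convex and $n$-Lipschitz.

If $G$ is a convex problem in $\mathbb R^d$ with $d\le2m$, then the restriction of $\psi_G$ belongs to some $\Psi_n$. Indeed, take $h$ from Lemma 2.3(i), adding unused variables if $d<2m$. A finite convex function is Lipschitz on compact subsets of the interior of its domain, and $P\subseteq\operatorname{int}D$.

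Changing $h$ by at most $\delta$ changes the displayed minimum by at most $2\delta$. By Lemma 2.5, for $0<\delta\le1$ the set $\Psi_n$ can be covered by at most
$$\exp\big(c_n\delta^{-(3m-1)/2}\big)\tag{17}$$
balls of radius $\delta/8$ in the supremum norm on $Q\times Q'$.

*Step 3.* We construct an admissible $u$ such that $\psi_0-u$ lies in no $\Psi_n$.

Fix a smooth function $\phi:\mathbb R^m\to[0,1]$ supported in the open unit ball, with $\phi(0)=1$. Let $c_\phi\ge1$ bound the norms of its gradient and Hessian, and put $\eta_n=2^{-n}/c_\phi$.

Suppose that $u_1,\dots,u_{n-1}$ and positive numbers $\delta_1,\dots,\delta_{n-1}$ have been chosen. For small $\rho\in(0,1)$, choose $2\rho^2$-separated points $a_i\in Q$ and $2\rho$-separated points $y_j\in Q'$. We can arrange that the number $N$ of pairs $(i,j)$ is at least $c\rho^{-3m}$, with $c>0$ independent of $\rho$. Put $\delta_n=\eta_n\rho^2$ and consider the $2^N$ functions
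$$u_n(a,y)=\delta_n\sum_{i,j}\omega_{ij}\,\phi\Big(\frac{a-a_i}{\rho^2}\Big)\phi\Big(\frac{y-y_j}{\rho}\Big),\qquad\omega_{ij}\in\{0,1\}.$$
The summands have disjoint supports. Hence $u_n$, its two partial gradients and its Hessian in $y$ are all bounded in norm by $2^{-n}$. Two different choices of $\omega$ give functions that differ by $\delta_n$ at some point $(a_i,y_j)$.

For fixed $n$ and $\delta=\delta_n$, the logarithm of (17) is $O(\rho^{1-3m})$. We may therefore take $\rho$ so small that $2^N$ exceeds (17) and
$$\delta_n\le2^{-n}\delta_i/4\qquad(i<n).\tag{18}$$
Some choice of $\omega$ then satisfies
$$\operatorname{dist}(\psi_0-u_1-\dots-u_n,\ \Psi_n)>\delta_n/4.\tag{19}$$
Otherwise, each of the $2^N$ functions $\psi_0-u_1-\dots-u_n$ would lie within $3\delta_n/8$ of the centre of a covering ball. No two of them could share a centre, which contradicts the choice of $\rho$. Fix $u_n$ satisfying (19).

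By the derivative bounds, $u=\sum_nu_n$ is admissible. By (18), $|\sum_{j>n}u_j|\le\delta_n/8$. Hence (19) shows that $\psi_0-u\notin\Psi_n$ for every $n$.

By (16), Lemma 4.1 and Step 2, $F_u$ is not equivalent to any convex problem in $\mathbb R^d$ with $d\le2m$. □

**Remark 4.1** The lower bounds in Theorems 4.1 and 4.2 use equivalence only through Lemma 4.1. They remain valid if one preserves only the sets $W_l(\varepsilon,A)$ with $\varepsilon>0$ and $A$ a segment.

**Remark 4.2** The problem $F_u$ is equivalent to a problem in $\mathbb R^{m+1}$ by Theorem 3.2(i), so the additional dimensions are needed solely to retain convexity. We do not know whether $2m+1$ dimensions always suffice for convex Lipschitz problems. Theorem 3.3(iii) does not settle this, because the example in its proof is not a convex problem.
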